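\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\boldsymbol{e}}

\begin{document}

\title{An amenability dichotomy for removing absorbing sets from sparse parity-check matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trapping redundancy of a linear code counts the parity checks needed to avoid small trapping sets.
Behind this parameter lies the question of whether a given code has a small, sparse parity-check matrix on which iterative decoding actually works.
For bit flipping and a fixed number of errors, we determine the geometries in which the answer is always yes.
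Consider binary $[n,k,d]$ codes whose checks are local on graphs from a class of bounded degree.
If the class is amenable, which means that it has no subgraphs that expand uniformly up to arbitrarily large scales, then for every $t$, every such code with $d\geq 2t+2$ and sufficiently large $n-k$ has a parity-check matrix with no redundant rows, bounded row and column weights, and no absorbing set of size at most $t+1$, on which bit flipping corrects $t$ errors.
With noiseless syndromes, the decoding guarantee extends to degenerate quantum CSS codes such as surface codes.
If the class is not amenable, no bound on row weights suffices to correct even two errors in all local codes of large distance, however many rows are allowed.
In particular, there are asymptotically good low-density parity-check codes for which bit flipping fails on a double error unless some check has weight linear in $n$.
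If sparsity is not required, we show that every asymptotically good family of linear codes has parity-check matrices with $n-k$ rows on which bit flipping corrects $\Omega(\log n)$ errors.
\end{abstract}

\section{Introduction}\label{intro}
A binary $[n,k,d]$ \textit{linear code} $\C$ is a subspace of $\F^n$ of dimension $k$ whose lightest nonzero vectors have weight $d$.
To an optimal decoder, this subspace is all that matters.
An iterative decoder sees the code only through a \textit{parity-check matrix} $H$, that is, a matrix whose rows span the dual $\C^\perp$.
When iterative decoding of a \textit{low-density parity-check} (\textit{LDPC}) code \cite{Gallager} fails on a few errors, one may therefore ask whether the code is at fault or only the matrix.

Such failures are usually described through trapping sets \cite{Richardson}.
An $(a,b)$-\textit{trapping set} is a set of $a$ columns of $H$ whose sum has weight $b$.
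Laendner, Hehn, Milenkovic, and Huber \cite{Laendner} defined the \textit{trapping redundancy} of a code as the number of rows needed to avoid such sets for prescribed $a$ and small $b$.
Tsunoda and Fujiwara \cite{TF} proved by a probabilistic argument that the trivial minimum of $n-k$ rows is often enough.
Their matrices are dense, and they left open how to meet the other demands of iterative decoding, above all sparsity, and how to construct suitable matrices efficiently.

There is also a gap between avoiding trapping sets and decoding.
Repeating every row $b$ times raises all nonzero syndrome weights to at least $b$, yet changes no decision of a bit-flipping decoder.
What this decoder responds to is the proportion of unsatisfied checks at each bit.
The trapping sets in which every bit sees a majority of satisfied checks are called \textit{absorbing sets} \cite{Dolecek}.
They are a principal cause of error floors, and they also obstruct iterative decoding of quantum codes \cite{RV,MPK}.

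Guarantees for bit flipping are normally obtained by designing the code, for instance from an expander \cite{SS}, and trapping sets can be removed by passing to a longer code \cite{ICV}.
Less is known when the code is given.
Zumbr\"{a}gel \cite{Zumbragel} introduced a bit-flipping analogue of trapping redundancy and bounded it for finite geometry codes, Hamming codes, and simplex codes.
Rudolph and Robbins \cite{RR} showed that any decoding function is a weighted majority of parity checks, which does not by itself give one small or sparse matrix.
Following an idea of Aharonov and Regev \cite{AR}, Bogdanov, Chatterjee, Li, and Vasudevan \cite{BCLV} decoded balanced codes by locally minimizing the syndrome weight of a highly redundant sample of light dual codewords.
For quantum codes, Campbell \cite{Campbell} obtained robustness to syndrome errors by changing generators, possibly at the cost of sparsity.
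Limits on what redundant checks can do for the thresholds of linear programming and peeling decoders are studied in \cite{BA,Zhu}.

The purpose of this paper is to determine when absorbing sets can be removed without giving up sparsity.
The answer depends on the class of bounded-degree graphs on which the checks are local.
Suppose that the class is amenable, as is the case for lattices of fixed dimension, planar graphs, and Cayley graphs of abelian groups.
We prove that for every fixed $t$, every local code with $d\geq2t+2$ and sufficiently large $n-k$ has an LDPC matrix with exactly $n-k$ rows on which bit flipping corrects $t$ errors.
No girth, symmetry, or algebraic structure is assumed.
With noiseless syndromes, the same holds for quantum CSS codes, even if they are degenerate.
Conversely, every class that is not amenable carries local codes of arbitrarily large distance for which no fixed bound on row weights allows two errors to be corrected by bit flipping.
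On expanders, these codes are asymptotically good, and an absorbing set of size two persists in every parity-check matrix whose rows have weight at most a small constant times $n$.
Thus expansion, the usual source of guarantees for bit flipping, is also the only geometric feature that can make its failures irreparable.
Finally, we show that dense matrices with $n-k$ rows correct $\Omega(\log n)$ errors for all asymptotically good codes, so the obstacle in the converse is sparsity alone.

These results concern what is possible in principle.
Our weight bounds do not depend on the length, but they grow very quickly with $t$.
The negative results concern absorbing sets and decoders that flip one bit at a time, and we make no claim that belief propagation must fail as well.

Section \ref{pre} gives definitions and the known results we use.
Our theorems are proved in Section \ref{sec:main}.
Section \ref{sec:conclusion} discusses what remains open.

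\section{Preliminaries}\label{pre}
We identify a binary vector $x$ with its support, and write $|x|$ for its weight and $\e_i$ for the $i$th unit vector.
A parity-check matrix may have dependent or repeated rows.
For a code $\C$, let $\|x\|$ be the smallest weight in the coset $x+\C$.
A vector of this weight in the coset is a \textit{leader}.

If the error is $x$, the number of satisfied checks on bit $i$ minus the number of unsatisfied ones is $|H(x+\e_i)|-|Hx|$.
Hence a nonempty set $x$ is \textit{absorbing} if $|H(x+\e_i)|>|Hx|$ for all $i\in x$.
By \textit{bit flipping} we mean the decoder that repeatedly flips any one bit whose flip decreases the syndrome weight, and stops when there is none.
\textit{One-step majority logic} flips all such bits at once and then stops.

We call a parity-check matrix $H$ \textit{$t$-monotone} if
\begin{equation}\label{eq:mono}
|H(x+\e_i)|\geq|Hx|+2
\end{equation}
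for all $x$ and $i$ satisfying
\begin{equation}\label{eq:step}
\|x\|\leq t\quad\text{and}\quad\|x+\e_i\|=\|x\|+1.
\end{equation}
This one property gives all of our decoding guarantees.

\begin{proposition}\label{prop:decode}
Let $H$ be a $t$-monotone parity-check matrix for an $[n,k,d]$ code $\C$.
\begin{enumerate}
\item[(i)] If $d\geq2t+2$, then $H$ has no absorbing set of size at most $t+1$, and one-step majority logic corrects every error of weight at most $t$.
\item[(ii)] Let $\mathcal{S}$ be a linear subcode such that all words of $\C\setminus\mathcal{S}$ have weight at least $2t+2$. Then every run of bit flipping on an error of weight at most $t$ ends with a residual error in $\mathcal{S}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
If $d\geq2t+2$, then $\|x\|=|x|$ whenever $|x|\leq t+1$.
So flipping a bit of $x$ decreases the syndrome weight if $|x|\leq t+1$, and flipping any other bit increases it if $|x|\leq t$.
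This proves (i).

For (ii), note that by (\ref{eq:mono}) no flip increases $\|x\|$, where $x$ is the current residual error.
We claim that $x$ always differs from each of its leaders by a word of $\mathcal{S}$.
Initially the difference is a codeword of weight at most $2t$, so it lies in $\mathcal{S}$.
If $y$ and $y'$ are leaders before and after bit $i$ is flipped, then $y+\e_i+y'$ is a codeword of weight at most $2t+1$, so the claim persists.
The decoder stops because the syndrome weight decreases.
It cannot stop while $\|x\|>0$, since any bit of a leader could then be flipped.
Hence the final leader is zero.
\end{IEEEproof}

For classical codes we take $\mathcal{S}=\{0\}$.
For a CSS code with check matrices $H_X$ and $H_Z$, we take $\C=\ker H_Z$ with $\mathcal{S}$ the row space of $H_X$, and vice versa.

All graphs below are finite and have maximum degree at most a fixed $\Delta\geq2$.
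A code $\C$ is \textit{$r$-local} on a graph $G$ if its coordinates can be placed on the vertices, at most $r$ on each, so that $\C^\perp$ is spanned by words in each of which any two coordinates of the support are at distance at most $r$.
For fixed $r$ and $\Delta$ these are LDPC codes, and every LDPC code is local on its own Tanner graph.

Let $\Gamma_F(S,\rho)$ be the set of vertices within distance $\rho$ of a vertex set $S$ in a graph $F$.
A class $\G$ of graphs is \textit{amenable} if for every $\epsilon>0$ there is an $N$ such that every nonempty subgraph $F$ of a member of $\G$ contains a set $S$ with
\[1\leq|S|\leq N\quad\text{and}\quad|\Gamma_F(S,1)|\leq(1+\epsilon)|S|.\]
This is the uniform local amenability of \cite{BNSWW}.
Planar graphs of bounded degree and graphs obeying a fixed subexponential growth bound form amenable classes (see \cite{Elek}).
The latter include Cayley graphs of abelian groups of bounded degree.
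Quasi-cyclic codes given by an array of bounded size of circulants of bounded weight are local on such Cayley graphs, and so are the two classical codes that define a bivariate bicycle code \cite{BB}.

The following combines results of Elek and of Romero, Wrochna, and \v{Z}ivn\'{y} \cite{RWZ}, applied to the class of all subgraphs of members of $\G$ (see \cite[Sections 2 and 3]{Elek}).
\begin{proposition}\label{prop:sep}
Let $\G$ be amenable.
For every $\epsilon>0$ there is an $N$ such that every $G\in\G$ has a random vertex set $Z$ that contains each vertex with probability at most $\epsilon$ and for which all components of $G-Z$ always have at most $N$ vertices.
\end{proposition}

We also need the general form of the local lemma \cite{AS}.
\begin{proposition}[Lov\'{a}sz Local Lemma]\label{prop:LLL}
Consider finitely many events $E_\alpha$, each mutually independent of all events $E_\beta$ with $\beta\notin D_\alpha$.
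If there are numbers $0\leq\zeta_\alpha<1$ with $\Pr(E_\alpha)\leq\zeta_\alpha\prod_{\beta\in D_\alpha}(1-\zeta_\beta)$ for all $\alpha$, then with positive probability no $E_\alpha$ occurs.
\end{proposition}

Two other standard facts are used.
A vertex lies in at most $(e\Delta)^j$ connected vertex sets of size $j$ (see \cite{BCKL}).
By Hoeffding's inequality, a sum of $M$ independent random variables, each confined to an interval of length $L$, deviates from its mean by at least $u$ in a given direction with probability at most $\exp(-2u^2/(ML^2))$.

\section{Parity-check matrices by probabilistic combinatorics}\label{sec:main}
Our main result is the following dichotomy.
\begin{theorem}\label{th:main}
Let $\G$ be a class of graphs of maximum degree at most $\Delta$.
\begin{enumerate}
\item[(i)] Suppose that $\G$ is amenable.
For all positive integers $r$ and $t$ there is a $W$ such that every $[n,k,d]$ code with $n-k\geq W$ that is $r$-local on a member of $\G$ has a $t$-monotone parity-check matrix with exactly $n-k$ rows and all row and column weights at most $W$.
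\item[(ii)] Suppose that $\G$ is not amenable.
There is an $r$ such that for every integer $W\geq2$, some code of rate at least $15/32$ and minimum distance greater than $W$ is $r$-local on a member of $\G$ and has the following property.
Every parity-check matrix for it with row weights at most $W$, regardless of the number of rows, has an absorbing set of size two that no run of bit flipping corrects.
\end{enumerate}
\end{theorem}

\subsection{Amenable classes}
We prove part (i) with two lemmas.
The first builds a sparse but highly redundant matrix, and the second removes the redundancy.

Let $H_0$ be an $m\times n$ parity-check matrix of rank $m=n-k$ with row and column weights at most $w$, where $w\geq2$.
A partition of the set $[m]=\{1,\dots,m\}$ of rows \textit{splits} coordinate $i$ if the $i$th column of $H_0$ meets more than one block.
An \textit{$(\epsilon,N)$-decomposition} is a random partition of $[m]$ that splits each coordinate with probability at most $\epsilon$, and in which every possible block has at most $N$ elements and every element lies in at most $N$ possible blocks.

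\begin{lemma}\label{lem:redundant}
Suppose that $H_0$ has an $(\epsilon_1,N_1)$-decomposition $\Pi_1$ and an $(\epsilon_2,N_2)$-decomposition $\Pi_2$, where
\[\epsilon_1=\frac{1}{2t},\quad\lambda=(2N_1)^{-w},\quad\epsilon_2=\frac{\lambda^t}{8(t+1)(w+1)}.\]
For every positive integer $M$ there is a binary matrix $A$ with $m$ columns, at most $Mm$ rows, row weights at most $N_2$, and column weights at most $M$ such that (\ref{eq:step}) implies
\[|AH_0(x+\e_i)|-|AH_0x|\geq\frac{M\lambda^t}{16}-4wN_2\sqrt{MN_2}.\]
\end{lemma}

The two partitions have different roles.
The first gives a random check whose bias on an error $x$ is about $\lambda^{\|x\|}$.
The second cuts this check into sparse pieces.
Because $\lambda$ does not depend on $N_2$, the damage done by the second partition can be made smaller than the signal created by the first.

\begin{IEEEproof}[Proof of Lemma \ref{lem:redundant}]
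Every $s\in\F^m$ equals $H_0x$ for some $x$.
We put $\|s\|=\|x\|$ and call the leaders of $x$ leaders for $s$.
This function is subadditive, and $|s|\leq w\|s\|$.
For $U\subseteq[m]$, let $s_U$ be the vector that agrees with $s$ on $U$ and is zero elsewhere.
For every partition $\Pi$ of $[m]$,
\begin{equation}\label{eq:subadd}
\sum_{U\in\Pi}\|s_U\|\geq\|s\|.
\end{equation}
Equality holds if $\Pi$ splits no coordinate of some leader $y$ for $s$, because then the coordinates of $y$ whose columns lie in $U$ form an error with syndrome $s_U$.

If $|U|\leq N_1$, then
\[\sum_{\emptyset\neq s\subseteq U}\lambda^{\|s\|}\leq\left(1+\frac{1}{2N_1}\right)^{N_1}-1<1.\]
Hence the numbers
\begin{equation}\label{eq:nu}
\nu_U(X)=2^{-|U|}\sum_{s\subseteq U}\lambda^{\|s\|}(-1)^{X\cdot s},\quad X\subseteq U,
\end{equation}
are positive.
By Fourier inversion they form a probability distribution under which $\E(-1)^{X\cdot s}=\lambda^{\|s_U\|}$ for all $s\in\F^m$.

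For $B\subseteq[m]$, define a random set $X_B\subseteq B$ as follows.
Draw $\Pi_1$, draw a set from $\nu_{U\cap B}$ independently for each $U\in\Pi_1$, and take the union.
Put
\[f_B(s)=\E(-1)^{X_B\cdot s}=\E_{\Pi_1}\prod_{U\in\Pi_1}\lambda^{\|s_{U\cap B}\|}.\]
If $\|s_B\|\leq t$, then with probability at least $1/2$ no coordinate of a fixed leader for $s_B$ is split by $\Pi_1$.
Applying (\ref{eq:subadd}) and its equality case to $s_B$ gives
\begin{align}
0\leq f_B(s)&\leq\lambda^{\|s_B\|}&&\text{for all }s,\label{eq:upper}\\
f_B(s)&\geq\tfrac12\lambda^{\|s_B\|}&&\text{if }\|s_B\|\leq t.\label{eq:lower}
\end{align}

Now let $x$ and $i$ satisfy (\ref{eq:step}), and put $s=H_0x$ and $s'=H_0(x+\e_i)$.
Fix a leader $y$ for $s$.
Then $i\notin y$, and $y+\e_i$ is a leader for $s'$.
With probability at least $1-(t+1)\epsilon_2$, no coordinate of $y+\e_i$ is split by $\Pi_2$.
In that case $s$ and $s'$ differ in exactly one block $B$ of $\Pi_2$, and equality in (\ref{eq:subadd}) for both vectors shows that $\|s'_B\|=\|s_B\|+1$ and $\|s_B\|\leq t$.
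Since $\lambda\leq1/4$, (\ref{eq:upper}) and (\ref{eq:lower}) give $f_B(s)-f_B(s')\geq\lambda^t/4$.
In the remaining case, $s$ and $s'$ differ in at most $w$ blocks, for each of which $f_B(s)-f_B(s')\geq-1$.
Writing $\mu_B=\Pr(B\in\Pi_2)$ and taking expectations, we obtain
\begin{align}
\sum_B\mu_B\bigl(f_B(s)-f_B(s')\bigr)&\geq\frac{\lambda^t}{4}-(t+1)(w+1)\epsilon_2\notag\\
&=\frac{\lambda^t}{8}.\label{eq:signal}
\end{align}

For each $B$ with $\mu_B>0$, take $\lfloor M\mu_B\rfloor$ independent copies of $X_B$.
For a given $s_B$, the number of copies with $X_B\cdot s=1$ deviates from its mean by $\sqrt{MN_2}$ or more with probability at most $2e^{-2N_2}$.
There are at most $2^{N_2}$ vectors $s_B$, and $2^{N_2+1}e^{-2N_2}<1$.
So the copies can be fixed in such a way that for every $s$ this number is within $\sqrt{MN_2}+1\leq2\sqrt{MN_2}$ of $M\mu_B(1-f_B(s))/2$.

Let $A$ have all these copies, for all $B$, as its rows.
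Since $\sum_{B\ni j}\mu_B=1$ for each $j\in[m]$, its size and weights are as stated.
Only the at most $wN_2$ possible blocks that meet column $i$ contribute to $|As'|-|As|$ or to the sum in (\ref{eq:signal}).
Using the above approximation for $s$ and $s'$ in each of these blocks completes the proof.
\end{IEEEproof}

The second lemma adds together rows that a light vector is unlikely to meet simultaneously.
\begin{lemma}\label{lem:compress}
Let $A$ be a binary matrix with $m$ columns, at most $Mm$ rows, row weights at most $N$, and column weights at most $M$, where $M$ and $N$ are positive integers and $m\geq24M^3N^2$.
There is an invertible $m\times m$ matrix $A'$ with row weights at most $4MN+1$ and column weights at most $M+2$ such that
\[\bigl||A's|-|As|\bigr|\leq|s|^2+|s|\quad\text{for all }s\in\F^m.\]
\end{lemma}
\begin{IEEEproof}
We distribute the rows of $A$, one at a time, among $\lfloor m/2\rfloor$ initially empty bundles.
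A bundle \textit{covers} the columns in the supports of its rows.
Two columns are \textit{associated} if they are equal or are currently covered by a common bundle.
The next row $X$ is put into a bundle that has fewer than $4M$ rows and covers no column associated with a column in $X$.
The first condition excludes at most $m/4$ bundles.
Each column is covered by at most $M$ bundles and thus has at most $1+4M^2N$ associates.
So the second condition excludes at most $NM(1+4M^2N)\leq5M^3N^2$ bundles, and a suitable bundle always exists.

Rows in one bundle have disjoint supports.
Moreover, for two distinct columns $u$ and $v$, there is at most one pair of rows in a common bundle of which one contains $u$ and the other contains $v$, since the first such pair makes $u$ and $v$ associated.
Hence at most $\binom{|s|}{2}$ pairs of rows share a bundle and both meet $s$.
Replace each bundle by the sum of its rows.
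If $j$ rows of a bundle meet $s$, this changes the weight of the image of $s$ by zero when $j\leq1$ and by at most $j\leq2\binom{j}{2}$ otherwise.
The total change is at most $|s|^2-|s|$.

Go through the resulting $\lfloor m/2\rfloor$ rows in order.
Whenever a row lies in the span of the preceding ones, add to it a unit vector that lies outside this span and has not been added before.
Each of these two conditions excludes fewer than $m/2$ unit vectors, so this is possible.
The rows are now independent, and we append unit vectors to complete a basis.
Each of the last two steps changes the weight of the image of $s$ by at most $|s|$ and increases each column weight by at most one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main} (i)]
Let $\C$ be $r$-local on $G\in\G$.
Form $H_0$ from a basis of $\C^\perp$ chosen among the local generators, and assign each row to a vertex that carries a coordinate of its support.
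A ball of radius $r$ has at most $\Delta^{r+1}$ vertices and carries at most $w=r\Delta^{r+1}$ coordinates.
The rows that meet the coordinates on a given vertex are independent and supported in the ball around it.
Thus all row and column weights are at most $w$, and at most $w$ rows are assigned to each vertex.

Given $\epsilon>0$, take $Z$ and $N$ from Proposition \ref{prop:sep}.
Partition the vertices into the components of $G-Z$ and the singletons of $Z$, and partition the rows accordingly.
A coordinate is split only if $Z$ meets the ball of radius $r$ around it, which has probability at most $\Delta^{r+1}\epsilon$.
A block has at most $wN$ rows.
Since blocks come from connected vertex sets, a row lies in at most $N(e\Delta)^N$ possible blocks.
Hence $\Pi_1$ and then $\Pi_2$ can be chosen as in Lemma \ref{lem:redundant}, with $N_1$ and $N_2$ depending only on $\G$, $r$, and $t$.

Put $\ell=w(t+1)$ and
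\begin{equation}\label{eq:W}
M=(128\ell)^2N_2^3\lambda^{-2t},\qquad W=24M^3N_2^2.
\end{equation}
Take $A$ from Lemma \ref{lem:redundant}.
As $m=n-k\geq W$, Lemma \ref{lem:compress} gives an invertible $A'$.
Then $H=A'H_0$ is a parity-check matrix for $\C$ with $n-k$ rows.
Its row weights are at most $w(4MN_2+1)\leq W$, and its column weights are at most $w(M+2)\leq W$.
If (\ref{eq:step}) holds, both $H_0x$ and $H_0(x+\e_i)$ have weight at most $\ell$.
Since $4wN_2\sqrt{MN_2}\leq M\lambda^t/32$, we conclude that
\[|H(x+\e_i)|-|Hx|\geq\frac{M\lambda^t}{32}-2(\ell^2+\ell)\geq2,\]
as required.
\end{IEEEproof}

For a classical code with $d\geq2t+2$, the majority decision on a bit depends on at most $W^2$ coordinates and is correct if at most $t$ of them are in error.
On the binary symmetric channel with crossover probability $p$, the bit error probability is therefore at most $(W^2p)^{t+1}$, whatever the length.

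For lattices the bound can be made explicit.
A \textit{$D$-dimensional torus} is a Cartesian product of $D$ cycles.
A code that is local on a grid is also local on a torus.
\begin{corollary}\label{cor:torus}
For the class of $D$-dimensional tori, Theorem \ref{th:main} (i) holds with $W=(2t)^{\kappa t}$, where $\kappa$ depends only on $D$ and $r$.
Consequently, consider a CSS code of distance at least $2t+2$ for which $\ker H_X$ and $\ker H_Z$ are $r$-local on such a torus and $H_X$ and $H_Z$ have rank at least $W$.
It has independent stabilizer generators of weight at most $W$, with at most $2W$ acting on each qubit, such that bit flipping on the two noiseless syndromes corrects every Pauli error of weight at most $t$.
\end{corollary}
\begin{IEEEproof}
Let $R=\lceil2rD/\epsilon\rceil$.
Cut each cycle of length at least $R$ into arcs of between $R$ and $2R$ vertices, and rotate the cuts uniformly at random.
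Leave shorter cycles whole.
The resulting boxes split a coordinate with probability at most $2rD/R$, and give an $(\epsilon,w(2R)^{2D})$-decomposition.
Thus $N_1$ and $1/\lambda$ are $(2t)^{O(1)}$, so that $N_2$ and the numbers in (\ref{eq:W}) are $(2t)^{O(t)}$.
The second assertion follows from Proposition \ref{prop:decode} (ii).
\end{IEEEproof}

This covers surface codes and color codes.
For fixed $D$, $r$, and $t$, the matrix can be computed in deterministic polynomial time from the local generators and their placement.
Indeed, the above partitions have polynomially many outcomes.
Dropping the terms with $\|s\|>t$ from (\ref{eq:nu}) preserves positivity, (\ref{eq:upper}), and (\ref{eq:lower}), so only errors of weight at most $t$ need to be listed.
The copies of each $X_B$ can then be found by a search of constant size, and the proof of Lemma \ref{lem:compress} is a greedy algorithm.

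\subsection{Classes that are not amenable}
For the converse, we construct codes whose coordinates come in pairs that light checks can hardly tell apart.
The main ingredient is a local linear map that multiplies the weight of every light vector by a large factor.
The use of local linear maps to detect nonamenability is in the spirit of Bartholdi's work on cellular automata \cite{Bartholdi}.

\begin{lemma}\label{lem:twins}
For every $K\geq4$ there is an integer $c=c(\Delta,K)$ with the following property.
Let $F$ be a graph with nonempty vertex set $V$, and let $\rho\geq1$ and $W\geq2$ be integers such that
\begin{equation}\label{eq:expand}
|\Gamma_F(S,\rho)|\geq c|S|\quad\text{whenever }|S|\leq W.
\end{equation}
There is a code of length $2c|V|$, rate at least $15/32$, and minimum distance greater than $W$ that is $\max\{2c,2\rho\}$-local on $F$ and for which every parity-check matrix $H$ with row weights at most $W$ has two columns $i$ and $i'$ with
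\begin{equation}\label{eq:twins}
|H\e_i|\geq K|H(\e_i+\e_{i'})|>0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $c=16q$, where the integer $q\geq K$ is so large that $2ec\,2^{-q}\leq(8e^2\Delta)^{-1}$.
Let $I=V\times[c]$ and $J=V\times[q]$, and regard each index as lying on its vertex.
Choose an $I\times I$ matrix $P$ and a $J\times I$ matrix $Q$ at random as follows.
Entries whose row and column lie on vertices at distance at most $\rho$ are independent uniform bits, and all other entries are zero.
The \textit{reach} of a vector, or of a pair of vectors, is the set of vertices within distance $\rho$ of a vertex carrying a nonzero entry.

For a connected set $T\subseteq V$ of size $j\geq1$, let $E_T$ be the event that at least one of the following holds.
\begin{enumerate}
\item[(a)] Some $z\in\F^I$ with reach $T$ and $|z|\leq j$ satisfies $Qz=0$.
\item[(b)] Some $(X,Y)\in\F^I\times\F^J$ with reach $T$ and $|X|\leq j$ satisfies $|P^\top X+Q^\top Y|<cj/4$.
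\end{enumerate}
For a fixed $z$ as in (a), the vector $Qz$ is uniform on $T\times[q]$, because each of these coordinates is a nonempty sum of random entries and different coordinates use different entries.
Likewise, in (b) the vector $P^\top X+Q^\top Y$ is uniform on $T\times[c]$.
Its weight is below $cj/4$ with probability at most $e^{-cj/8}=e^{-2qj}$.
There are at most $\sum_{l\leq j}\binom{cj}{l}\leq(ec)^j$ choices for $z$ or for $X$, and at most $2^{qj}$ for $Y$.
Therefore
\[\Pr(E_T)\leq(ec)^j\left(2^{-qj}+2^{qj}e^{-2qj}\right)\leq(8e^2\Delta)^{-j}.\]

The event $E_T$ is determined by the entries whose row and column both lie on $T$.
It is thus mutually independent of all $E_{T'}$ with $T'\cap T=\emptyset$.
Put $\zeta_T=(8e\Delta)^{-|T|}$.
The sum of $\zeta_{T'}$ over connected sets $T'$ that meet $T$ is at most $j\sum_{l\geq1}8^{-l}=j/7$.
So the product of the corresponding factors $1-\zeta_{T'}$ is at least $e^{-j}$.
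By Proposition \ref{prop:LLL}, we can fix $P$ and $Q$ for which no $E_T$ occurs.

Consider any pair $(X,Y)$ with $|X|\leq W$, where $Y$ may have any weight.
Let $T$ be a connected component of its reach, and let $(X_T,Y_T)$ be its restriction to $T$.
This restriction has reach $T$, and $P^\top X+Q^\top Y$ agrees with $P^\top X_T+Q^\top Y_T$ on $T$.
If $S$ is the set of vertices carrying $X_T$, then (\ref{eq:expand}) gives
\[|X_T|\leq c|S|\leq|\Gamma_F(S,\rho)|\leq|T|.\]
Since (b) fails for every component, summing over components yields
\begin{equation}\label{eq:gain}
|P^\top X+Q^\top Y|\geq\frac{c}{4}|X|\geq K|X|.
\end{equation}
The same argument with (a) shows that $Qz\neq0$ whenever $1\leq|z|\leq W$.

Let $\C\subseteq\F^I\times\F^I$ be the code with parity-check matrix
\[\begin{pmatrix}P&P+\mathrm{Id}\\Q&Q\end{pmatrix}.\]
It is $\max\{2c,2\rho\}$-local on $F$.
Its codewords are the vectors $(z+Pz,Pz)$ with $Qz=0$.
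Hence its dimension is at least $15q|V|$, its length is $32q|V|$, and each nonzero codeword has weight at least $|z|>W$.

Every word of $\C^\perp$ has the form $(g,g+X)$ with $g=P^\top X+Q^\top Y$.
If its weight is at most $W$, then $|X|\leq W$, so $|g|\geq K|X|$ by (\ref{eq:gain}).
Let $i$ range over the first copy of $I$, and let $i'$ be the corresponding coordinate in the second.
Summing the inequality $|g|\geq K|X|$ over the rows of $H$ gives
\[\sum_i|H\e_i|\geq K\sum_i|H(\e_i+\e_{i'})|.\]
Every term on the right is positive because the minimum distance exceeds two.
So some $i$ satisfies (\ref{eq:twins}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main} (ii)]
There is an $\epsilon>0$ such that for every $N$, some nonempty subgraph $F$ of a member $G$ of $\G$ satisfies $|\Gamma_F(S,1)|\geq(1+\epsilon)|S|$ whenever $|S|\leq N$.
Let $c=c(\Delta,4)$, choose $\rho$ with $(1+\epsilon)^\rho\geq c$, and put $r=\max\{2c,2\rho\}$.
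Given $W$, take $F$ for $N=cW$.
Iterating the expansion gives
\[|\Gamma_F(S,\rho)|\geq\min\{(1+\epsilon)^\rho|S|,N\},\]
so (\ref{eq:expand}) holds.
The code given by Lemma \ref{lem:twins} is $r$-local on $F$, and hence on $G$.

Let $H$ have row weights at most $W$.
Take $i$ and $i'$ as in (\ref{eq:twins}), and put $b=|H(\e_i+\e_{i'})|$.
Both columns have weight at least $3b$.
From any error with syndrome weight at most $b$, flipping $i$ or $i'$ therefore leads to syndrome weight at least $2b$.
Thus $\{i,i'\}$ is an absorbing set.
Moreover, bit flipping started from this error keeps the syndrome weight at most $b$, so it never flips either bit.
\end{IEEEproof}

\begin{corollary}\label{cor:good}
There are a constant $\delta>0$ and an infinite family of $[n,k,d]$ LDPC codes with $k\geq15n/32$ and $d>\delta n$ such that every parity-check matrix with row weights at most $\delta n$ has an absorbing set of size two that no run of bit flipping corrects.
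\end{corollary}
\begin{IEEEproof}
For some $\Delta$ and $\epsilon>0$ there are arbitrarily large graphs $F$ with $|\Gamma_F(S,1)|\geq(1+\epsilon)|S|$ for all $|S|\leq|V|/2$ (see \cite{HLW}).
The preceding proof applies with $W=\lfloor|V|/(2c)\rfloor$.
As $n=2c|V|$, we may take $\delta=1/(4c^2)$.
\end{IEEEproof}

Using a larger $K$ in Lemma \ref{lem:twins} gives codes for which any sequence of single flips that corrects the pair must pass through a syndrome at least $K/2$ times as heavy as the initial one.
So allowing the decoder to climb by a prescribed constant factor does not remove the obstruction.

\subsection{Matrices without a sparsity constraint}
We finally show that the codes in Corollary \ref{cor:good} do have suitable matrices, even without redundant rows, once dense checks are allowed.
No locality is needed here.
Sampling dual codewords with a preference for low weight is the idea of \cite{AR,BCLV}.
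What we add is an estimate that uses only the minimum distance, and the elimination of all redundant rows.

\begin{theorem}\label{th:dense}
Let $\C$ be an $[n,k,d]$ code, and let $t\geq1$ satisfy $d\geq2t+2$.
If
\[n-k\geq1152\left(\frac{24n}{d}\right)^{2t}\ln\left(8(n+1)^{t+1}\right),\]
then $\C$ has a $t$-monotone parity-check matrix with exactly $n-k$ rows.
\end{theorem}
\begin{IEEEproof}
Put $m=n-k$, $\tau=\lfloor d/2\rfloor-1\geq t$, and $\lambda=(\tau+1)/(8n)$, so that $d/(24n)\leq\lambda\leq1/16$.
Define $\Lambda(x)=\sum_{v\in\C}\lambda^{|x+v|}$.
A coset contains at most one word of weight at most $\tau$.
For $l\geq1$, two of its words of weight $\tau+l$ share fewer than $l$ coordinates, so there are at most $\binom{n}{l}/\binom{\tau+l}{l}\leq(n/(\tau+1))^l$ such words.
Summing over $l$ gives
\[\lambda^{\|x\|}\leq\Lambda(x)\leq\lambda^{\|x\|}+\lambda^\tau/7.\]
Hence (\ref{eq:step}) implies
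\begin{equation}\label{eq:bias}
\frac{\Lambda(x)-\Lambda(x+\e_i)}{\Lambda(0)}\geq\frac78\left(1-\frac1{16}-\frac17\right)\lambda^t\geq\frac{\lambda^t}{2}.
\end{equation}

With $\theta=(1-\lambda)/(1+\lambda)$, Poisson summation gives
\[\sum_{h\in\C^\perp}\theta^{|h|}(-1)^{h\cdot x}=2^m(1+\lambda)^{-n}\Lambda(x).\]
Let $\nu$ be the distribution on $\C^\perp$ proportional to $\theta^{|h|}$.
Then $\E_\nu(-1)^{h\cdot x}=\Lambda(x)/\Lambda(0)$.
The Singleton bound gives $\lambda n\leq d/16\leq m/8$, so every $h$ has probability at most $2^{-m}e^{\lambda n}\leq2^{-0.8m}$.

Draw the first $\lfloor m/2\rfloor$ rows of $H$ from $\nu$ and the other $\lceil m/2\rceil$ uniformly from $\C^\perp$, all independently.
The first group is linearly dependent with probability at most $2^{m/2}2^{-0.8m}\leq1/2$.
If it is independent, the second group completes a basis with probability at least $\prod_{l\geq1}(1-2^{-l})>1/4$.
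Thus $H$ has rank $m$ with probability greater than $1/8$.

Under (\ref{eq:step}), the difference $|H(x+\e_i)|-|Hx|$ is a sum of $m$ independent terms in $[-1,1]$.
By (\ref{eq:bias}), each term from the first group has mean at least $\lambda^t/4$.
The other terms have nonnegative mean because $x+\e_i\notin\C$.
The total mean is at least $m\lambda^t/12$, so the difference is below $m\lambda^t/24$ with probability at most $\exp(-m\lambda^{2t}/1152)$.
There are at most $(n+1)^{t+1}$ choices for the coset of $x$ and for $i$, so by hypothesis these probabilities sum to at most $1/8$.
As $m\lambda^t/24\geq2$, some $H$ of rank $m$ is $t$-monotone.
\end{IEEEproof}

Since $n-k\geq d-1$, Theorem \ref{th:dense} gives $t=\Omega(\log n)$ whenever $d=\Omega(n)$.
A familiar bias argument, similar to those in \cite{BCLV}, shows that this order cannot be improved in general.
Suppose that $d\geq2t+2$, that $\C^\perp$ has minimum distance at least $\delta n+1$, and that $H$ is $t$-monotone with $m$ rows.
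Fix $i$, and put each other coordinate into $x$ independently with probability $t/(4n)$.
The mean of $|H(x+\e_i)|-|Hx|$ is the sum of $(1-t/(2n))^{|h|-1}$ over the rows $h$ containing $i$, which is at most $me^{-\delta t/2}$.
The difference is always at least $-m$.
It is at least $2$ unless $|x|>t$, which has probability at most $(e/4)^t$.
Hence
\[2\leq m\left(e^{-\delta t/2}+3(e/4)^t\right).\]
For such codes, polynomially many rows allow only $t=O(\log n)$.

\section{Concluding remarks}\label{sec:conclusion}
We have shown that amenability decides whether all local codes on a class of bounded-degree graphs can be freed of small absorbing sets by a sparse change of parity checks.
In the amenable case, any fixed number $t$ of errors can be made correctable by bit flipping without a single redundant row, provided that $d\geq2t+2$ and $n-k$ is large enough.
In every other case there are local codes for which redundant rows of bounded weight do not help even with two errors.
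For these problems, the resource that matters is the weight of the checks rather than their number.

The dichotomy classifies geometries and not individual codes.
Many codes on expanders decode very well, and it would be useful to have a criterion that applies to a specific code, such as the Margulis code considered in \cite{Laendner,TF}.
We also do not know whether an analogue of Corollary \ref{cor:good} holds for belief propagation run for many iterations.

On the positive side, the weights in Corollary \ref{cor:torus} are far too large for practice, and their true order of growth in $t$ is open.
Our guarantees concern a bounded or slowly growing number of errors and do not give a noise threshold.
Whether every code of polynomial distance on a lattice has a parity-check matrix of polynomial size on which bit flipping has a threshold seems to be the natural next question.

\end{document}
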